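# Convexificators, bounded trade-offs and strong Kuhn–Tucker conditions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiobjective programming; Strong Kuhn–Tucker conditions; Convexificator; Constraint qualification; Stable solvability

**Abstract.** We consider multiobjective programs in $\mathbb R^\ell$ with locally Lipschitz data, bounded upper semi-regular convexificators and a convex set constraint. The strong Kuhn–Tucker conditions of Golestani and Nobakhtian are proved under a strictly weaker qualification, whose basic form only compares values of suitable majorants of the data along a sequence. It can hold when the Abadie, Guignard and calmness conditions all fail. A stable solvability version covers Lipschitz equations with two-sided semi-regular convexificators; the strong conditions then carry two multipliers per equation. For Clarke subdifferentials, stable solvability is necessary and sufficient for the conditions to persist in every Lipschitz extension by one variable that preserves local weak efficiency.

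## 1. Introduction

A multiplier rule for a multiobjective program says nothing about an objective whose multiplier is zero. One therefore looks for qualifications under which all objectives receive positive multipliers, that is, under which the strong Kuhn–Tucker (K–T) conditions hold.

For smooth problems, Maeda [1] obtained these conditions under assumptions of Guignard, Abadie and Mangasarian–Fromovitz type. Lipschitz data were treated by Li and Zhang [2] and by Giorgi, Jiménez and Novo [3]. A second route to positive multipliers is proper efficiency [4,5].

Convexificators [6,7] allow such rules to be written with sets smaller than the usual subdifferentials. Golestani and Nobakhtian [8, Theorem 1] proved the strong K–T conditions with bounded upper semi-regular convexificators under a Mangasarian–Fromovitz qualification, called (CQ1). Later work added equality constraints and further qualifications [9–11]; for scalar problems see also [12,13]. The hypotheses known to us in this literature are of three kinds. They ask that sublinear upper estimates be negative in some direction, or that linearized directions be tangent, or that a small violation of the constraints bring only a small gain. Error bounds, calmness [14] and proper efficiency belong to the third kind.

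In this paper we use a different hypothesis. For each objective, we ask for a sequence of points at which the other objectives and the active constraints improve, at a cost in that objective bounded by a multiple of the improvement. The improvement may be of arbitrarily high order in the distance to the solution. For Clarke subdifferentials the condition is imposed on the data, and for general convexificators on suitable majorants.

Theorem 1 proves the strong K–T conditions under this hypothesis, and lets any subsystem with an error bound be satisfied without improvement. It contains [8, Theorem 1] and the error bound case, and it applies to problems where all three kinds of hypotheses fail. We do not claim that Abadie type hypotheses imply ours, but the two can be combined objective by objective. Theorem 2 treats nonsmooth equations through stable solvability. Theorem 3 shows, for Clarke subdifferentials, that stable solvability is the weakest qualification that survives the addition of a variable.

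Several ideas have earlier sources. Our multiplier bound is a local, nonconvex form of the classical bound given by a Slater point. The closest scalar results we know are those of Rockafellar [15], who derives multipliers from the behavior of the value function. Robinson [16] related the smooth Mangasarian–Fromovitz condition to stability, and solvability under continuous perturbations is the idea behind zero-epi maps [17]. Fixed point arguments for equality constraints appear in Halkin [18] and Ioffe [12].

Section 2 contains notation and two lemmas. Section 3 contains the optimality conditions, the examples and the relations among the qualifications.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the sum norm, $t^+=\max\{t,0\}$ and $\sigma_A(u)=\sup_{\xi\in A}\langle\xi,u\rangle$. After a translation, the reference point is always the origin. Throughout, $Q\subset\mathbb R^\ell$ is convex and contains $0$. Its contingent cone is $T(Q,0)=\operatorname{cl}\operatorname{cone}Q$, and $N=N(Q,0)$ is the negative polar of this cone.

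A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A function that tends to $0$ as $t\downarrow0$ is majorized near $0$ by a concave modulus.

Let $\varphi$ be Lipschitz near $0$. A closed set $\partial^*\varphi(0)$ is an *upper semi-regular convexificator* [7] if
$$\limsup_{t\downarrow0}\frac{\varphi(tv)-\varphi(0)}t\le\sup_{\xi\in\partial^*\varphi(0)}\langle\xi,v\rangle\qquad\text{for all }v.$$
It is *lower semi-regular* if the reverse inequality holds with $\liminf$ and $\inf$. The Clarke subdifferential [14] is denoted by $\partial_C\varphi(0)$. The Michel–Penot subdifferential $\partial^\diamond\varphi(0)$ [19] is the compact convex set with support function
$$u\mapsto\sup_w\limsup_{t\downarrow0}\frac{\varphi(tw+tu)-\varphi(tw)}t.$$

**Definition 1.** Let $\varphi(0)=0$ and let $A$ be nonempty, compact and convex. An *upper (lower) $A$-model* of $\varphi$ is a function $\psi$, Lipschitz near $0$, such that $\psi(0)=0$, $\partial_C\psi(0)\subset A$, and $\varphi\le\psi$ (respectively $\varphi\ge\psi$) near $0$.

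By Lebourg's mean value theorem and the upper semicontinuity of $\partial_C\psi$ [14], every $A$-model has a modulus $\theta$ such that, for small $t$,
$$\psi(y)-\psi(x)\le\sigma_A(y-x)+\theta(t)|y-x|\qquad\text{whenever }|x|,|y|\le t.\tag{1}$$

**Lemma 1.** *Let $\varphi$ be Lipschitz near $0$ with $\varphi(0)=0$. Let $\partial^*\varphi(0)$ be a bounded upper semi-regular convexificator, and put $A=\operatorname{co}\partial^*\varphi(0)$.*

(i) *$\varphi$ has an upper $A$-model. If $\partial^*\varphi(0)$ is also lower semi-regular, $\varphi$ has a lower $A$-model.*

(ii) *If $\partial^\diamond\varphi(0)\subset A$, there is an upper $A$-model with $\psi(x)-\varphi(x)=o(|x|)$.*

(iii) *If $\partial_C\varphi(0)\subset A$, then $\varphi$ is its own upper and lower $A$-model.*

**Proof.** We use a standard smoothing. For a modulus $\theta$, put $\rho(x)=\int_0^{2|x|}\theta(t)\,dt$. Then $\rho(x)\ge|x|\theta(|x|)$, $\rho(x)=o(|x|)$ and $\partial_C\rho(0)=\{0\}$.

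(i) Semi-regularity, the Lipschitz property and compactness of the unit sphere give $(\varphi(x)-\sigma_A(x))^+=o(|x|)$. Hence $\sigma_A+\rho$ is an upper model for a suitable $\theta$. For a lower model, apply this to $-\varphi$ and $-A$.

(ii) We claim that
$$\big(\varphi(y)-\varphi(x)-\sigma_A(y-x)\big)^+=o(\max\{|x|,|y|\}).$$
Otherwise, along a violating sequence with $t=\max\{|x|,|y|\}$, we may assume $x/t\to w$ and $y/t\to w+u$. The Lipschitz property then contradicts $\partial^\diamond\varphi(0)\subset A$.

Thus, for a suitable $\theta$ and all $x,y$ in a small ball $B$ around $0$,
$$\varphi(y)-\varphi(x)\le\sigma_A(y-x)+\rho(x)+\rho(y).$$
Consider the envelope of McShane type $\eta(x)=\sup_{y\in B}[\varphi(y)-\rho(y)-\sigma_A(y-x)]$. It satisfies $|\eta-\varphi|\le\rho$ on $B$ and $\eta(x')-\eta(x)\le\sigma_A(x'-x)$. So $\partial_C\eta(0)\subset A$, and we may take $\psi=\eta+\rho$.

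(iii) This is immediate from Definition 1. □

**Lemma 2.** *Let $A_0,\dots,A_q$ be nonempty compact convex sets and let $c>0$. Suppose that no $u\in\operatorname{cone}Q$ satisfies $\sigma_{A_0}(u)<-1$ and $\sigma_{A_k}(u)<c$ for all $k\ge1$. Then there are $t_k\ge0$ with sum $1$ such that*
$$0\in\sum_kt_kA_k+N,\qquad t_0\ge c(1-t_0).$$
*In particular $t_0>0$.*

**Proof.** If finitely many real convex functions are nowhere simultaneously negative on a convex set, some convex combination of them is nonnegative on it [20]. Hence, for suitable weights,
$$\sum_kt_k\sigma_{A_k}(u)+t_0-c(1-t_0)\ge0\qquad(u\in\operatorname{cone}Q).$$
Taking $u=0$ gives the inequality for $t_0$. By homogeneity and continuity, the support function of $A=\sum_kt_kA_k$ is nonnegative on $T(Q,0)$. If $A$ did not meet $-N$, strict separation would give $u\in T(Q,0)$ with $\sigma_A(u)<0$. □

## 3. Strong Kuhn–Tucker conditions

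We study the problem
$$(\mathbf P)\qquad\min\ (f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_j(x)\le0\ \ (j=1,\dots,n),\quad x\in Q.$$
We assume throughout that $0$ is feasible, and that all $f_i$ and $g_j$ are Lipschitz near $0$ and have bounded upper semi-regular convexificators at $0$.

The origin is *locally weakly efficient* if no nearby feasible point strictly decreases all objectives. It is *locally efficient* if no nearby feasible point decreases one objective without increasing another.

Let $I=\{1,\dots,m\}$, and let $K$ be the disjoint union of $I$ and $\{j:g_j(0)=0\}$. For $k\in K$, let $\varphi_k$ be $f_k-f_k(0)$ or $g_k$, as appropriate. For $k\in K$, $E\subset K$ and $i\in I$, put
$$A_k=\operatorname{co}\partial^*\varphi_k(0),\qquad\sigma_k=\sigma_{A_k},$$
$$S_E=\{x\in Q:\varphi_k(x)\le0\ \text{for all }k\in E\},\qquad S^i=S_{K\setminus\{i\}}.$$
A *multiplier* is a vector $\lambda\in\mathbb R^K_+$ with $0\in\sum_k\lambda_kA_k+N$. We say that $E$ *has an error bound* if $E=\emptyset$ or if, for some $\beta>0$,
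$$d(x,S_E)\le\beta\max_{k\in E}\varphi_k(x)^+\qquad\text{for all }x\in Q\text{ near }0.$$

In this notation, the qualification of [8] reads:

**(CQ1)** For each $i\in I$ there is $v\in T(Q,0)$ with $\sigma_k(v)<0$ for all $k\in K\setminus\{i\}$.

**Definition 2.** The *trade-off qualification* **(TQ)** holds at $i\in I$ if there are upper $A_k$-models $\psi_k$ of $\varphi_k$, a set $E\subset K\setminus\{i\}$ with an error bound, a number $\kappa>0$, and sequences $Q\ni x_s\to0$ and $0<z_s\to0$ such that
$$\psi_i(x_s)\le z_s,\qquad\psi_k(x_s)\le0\ \ (k\in E),\qquad\psi_k(x_s)\le-\kappa z_s\ \ (k\notin E\cup\{i\}).$$

No relation between $z_s$ and $|x_s|$ is required.

**Theorem 1.** *Let $0$ be locally weakly efficient for (P), and let (TQ) hold at every $i\in I$. If one of the sets $E$ meets $I$, assume that $0$ is locally efficient. Then there is $(\lambda,\mu)\in\mathbb R^m_{++}\times\mathbb R^n_+$ such that*
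$$0\in\sum_{i=1}^m\lambda_i\operatorname{co}\partial^*f_i(0)+\sum_{j=1}^n\mu_j\operatorname{co}\partial^*g_j(0)+N(Q,0),\qquad\mu_jg_j(0)=0\ \text{ for all }j.\tag{2}$$
*Moreover, (TQ) at a single index $i$ with $E=\emptyset$ yields a multiplier with $\lambda_i=1$ and $\sum_{k\in K\setminus\{i\}}\lambda_k\le1/\kappa$.*

**Proof.** Fix $i$. We show that, for a suitable $c>0$, the system
$$u\in\operatorname{cone}Q,\qquad\sigma_i(u)<-1,\qquad\sigma_k(u)<c\quad(k\ne i)\tag{3}$$
has no solution. Suppose that $u$ solves it, and choose $R>0$ with $u\in RQ$. For $\tau\in\{1,2\}$ put
$$y_s=(1-\tau Rz_s)x_s+\tau z_su.$$
By convexity, $y_s\in Q$ for large $s$. Also $y_s\to0$ and $y_s-x_s=\tau z_su+o(z_s)$. By (1), for large $s$,
$$\varphi_i(y_s)<\psi_i(x_s)-\tau z_s,\qquad\varphi_k(y_s)<\psi_k(x_s)+\tau cz_s\quad(k\ne i).\tag{4}$$
The inactive constraints hold near $0$ by continuity.

If $E=\emptyset$, take $c=\kappa$ and $\tau=1$. Then (4) gives $\varphi_k(y_s)<0$ for every $k\in K$, contrary to weak efficiency.

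If $E\ne\emptyset$, let $L$ be a common Lipschitz constant of the $\varphi_k$ near $0$. Take $\tau=2$, and take $c$ so small that $(2+3L\beta)c<\min\{1,\kappa\}$. By (4), $\varphi_k(y_s)<2cz_s$ for $k\in E$. The error bound gives $y_s'\in S_E$ with $|y_s'-y_s|\le3\beta cz_s$. Therefore
$$\varphi_i(y_s')<(-1+3L\beta c)z_s<0,$$
$$\varphi_k(y_s')<(-\kappa+2c+3L\beta c)z_s<0\qquad(k\notin E\cup\{i\}).$$
This contradicts weak efficiency if $E\cap I=\emptyset$, and efficiency otherwise.

Thus (3) has no solution, and Lemma 2 gives a multiplier with $\lambda_i>0$. When $E=\emptyset$, it satisfies $\lambda_i\ge\kappa\sum_{k\ne i}\lambda_k$. Since the $A_k$ and $N$ are convex, a sum of multipliers is a multiplier. Summing over $i\in I$ and setting $\mu_j=0$ for inactive constraints gives (2). □

For the usual subdifferentials, the models can be eliminated. Leaving aside the trivial case $K=\{i\}$, put
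$$\Psi_i=\max_{k\in K\setminus\{i\}}\varphi_k,\qquad M_i=\liminf_{\substack{x\to0,\ x\in Q\\ \Psi_i(x)<0}}\frac{\varphi_i(x)^+}{|\Psi_i(x)|},$$
with $M_i=+\infty$ if there are no such points near $0$.

**Corollary 1.** *Let $0$ be locally weakly efficient for (P). Then (2) holds with all $\lambda_i>0$ in each of the following cases.*

(a) *$\partial_C\varphi_k(0)\subset A_k$ for all $k$, and $M_i<\infty$ for all $i$. In this case, for each $i$, some multiplier has $\lambda_i=1$ and $\sum_{k\ne i}\lambda_k\le M_i$.*

(b) *$\partial^\diamond\varphi_k(0)\subset A_k$ for all $k$, and $\liminf_{x\to0,\,x\in Q\setminus\{0\}}\Psi_i(x)/|x|<0$ for all $i$.*

**Proof.** We verify (TQ) with $E=\emptyset$, along a sequence $x_s$ realizing the lower limit.

In (a), let $M>M_i$ and take $\psi_k=\varphi_k$, $z_s=M|\Psi_i(x_s)|$ and $\kappa=1/M$. The set of multipliers is closed, so the bound follows by letting $M\downarrow M_i$.

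In (b), take the models of Lemma 1(ii) and $z_s=L|x_s|$, where $L>0$ is a Lipschitz constant of $\psi_i$. □

The next example shows that Theorem 1 reaches beyond the three kinds of hypotheses described in the Introduction, even for smooth data.

**Example 1.** Let $a(x)=x^3$ for $x\le0$ and $a(x)=x^4$ for $x\ge0$. Take $Q=\mathbb R^2$ and
$$f_1(x,y)=a(x)+y,\qquad f_2(x,y)=a(-x)+y,\qquad g(x,y)=-y,$$
with the gradients as convexificators. The origin is the only feasible point with $f_1,f_2\le0$, so it is efficient.

At $(t,t^3/2)$, $t>0$, we have $f_2=g=-t^3/2$ and $f_1=t^3/2+t^4$. Hence $M_1\le1$, and by symmetry $M_2\le1$. So Corollary 1(a) applies. The multipliers are given by $\mu=\lambda_1+\lambda_2$, and the bound is attained.

On the other hand, (CQ1) fails because $\nabla f_2(0)=-\nabla g(0)$. The linearized cone $\{u:\sigma_k(u)\le0,\ k\in K\}$ is $\mathbb R\times\{0\}$. The set $S^1=\{0\le y\le x^3\}$ has contingent cone $\mathbb R_+\times\{0\}$. Thus the Abadie conditions (CQ2) and (CQ3) of [8] fail, and so does the Guignard condition of [1].

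Finally, at the feasible points $(-t,0)$ we have $f_1=-t^3$ and $f_2=t^4$. So the origin is not properly efficient in the sense of [4]. For the same reason, minimizing $f_1$ subject to $f_2\le0$, $g\le0$ is not a calm problem, and this system has no error bound.

**Remark 1.** The proof of Theorem 1 treats the indices separately, so it combines with the known Abadie type argument (compare [3]). Suppose that $0$ is locally efficient, that $\sum_{k\ne i}\operatorname{cone}A_k+N$ is closed, and that every $u\in T(Q,0)$ with all $\sigma_k(u)\le0$ is contingent to $S^i$. If $-A_i$ missed that closed cone, separation would give such a $u$ with $\sigma_i(u)<0$, contrary to efficiency. Hence (TQ) may be omitted at any such index.

**Remark 2.** At a weakly efficient point, (CQ1) forces $m\le\ell+1$. Indeed, by (2) and Carathéodory's theorem, some nonzero multiplier has at most $\ell+1$ nonzero entries, while (CQ1) makes all its entries $\lambda_i$, $i\in I$, positive.

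There is no such restriction for (TQ). Let $\chi_1,\dots,\chi_m$ be a smooth partition of unity on the unit circle, with $\chi_i(v_i)=1$ for some $v_i$. On $\mathbb R^2$ put $f_i(x)=|x|(\chi_i(x/|x|)-1/m)$ and $f_i(0)=0$. Since $\sum_if_i=0$, the origin is efficient. Since $\Psi_i(tv_i)=-t/m$, Corollary 1(b) applies.

We now turn to equations. Let $(\mathbf P_h)$ be (P) with the further constraint $h(x)=0$, where $h:\mathbb R^\ell\to\mathbb R^p$ is Lipschitz near $0$ and $h(0)=0$. The case $p=0$ is allowed. Assume that each $h_r$ has a bounded convexificator at $0$ that is both upper and lower semi-regular, and let $D_r$ be its convex hull. A *multiplier* is now a pair $(\lambda,\nu)\in\mathbb R^K_+\times\mathbb R^p$ with
$$0\in\sum_k\lambda_kA_k+\sum_r\nu_rD_r+N.$$
Fix upper $A_k$-models $\psi_k$ of $\varphi_k$, and lower and upper $D_r$-models $a_r\le h_r\le b_r$. Put
$$Z_\delta=\{(x,z):x\in Q,\ z>0,\ |x|+z<\delta\}.$$

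**Definition 3.** Let $i\in I$ and $\kappa\ge0$. The *stable solvability qualification* $\mathbf{SQ}(i,\kappa)$ is the following property. Let $\omega$ be any modulus and put $e(x,z)=z\big(\kappa+\omega(|x|+z)\big)$. Then, for every small $\delta>0$ and every continuous $H:Z_\delta\to\mathbb R^p$ with
$$a_r(x)-e(x,z)\le H_r(x,z)\le b_r(x)+e(x,z)\qquad(r=1,\dots,p),\tag{5}$$
there is $(x,z)\in Z_\delta$ such that
$$\psi_i(x)\le z,\qquad\psi_k(x)\le-e(x,z)\ \ (k\ne i),\qquad H(x,z)=0.\tag{6}$$

With Clarke subdifferentials we always take the data as their own models. Then (5) says simply that $|H_r-h_r|\le e$.

**Theorem 2.** *Let $0$ be locally weakly efficient for $(\mathrm P_h)$. If $\mathrm{SQ}(i,\kappa)$ holds, there is a multiplier with*
$$\lambda_i>\kappa\Big(\sum_{k\ne i}\lambda_k+|\nu|_1\Big).\tag{7}$$
*If $\mathrm{SQ}(i,0)$ holds for all $i\in I$, there are $\lambda\in\mathbb R^K_+$ and $\nu',\nu''\in\mathbb R^p_+$ such that*
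$$0\in\sum_k\lambda_kA_k+\sum_r(\nu_r'D_r-\nu_r''D_r)+N,\qquad\lambda_i>0\ \text{ for all }i\in I.\tag{8}$$

**Proof.** The second assertion follows from the first by summation. Suppose that no multiplier satisfies (7). We construct a perturbation $H$ for which (6) contradicts weak efficiency.

Let $\theta$ be a modulus for which (1) holds for all the models, and put
$$\rho(x,d)=\int_0^{2|d|}\theta(|x|+t)\,dt.$$
This function is continuous, convex in $d$, and at least $|d|\,\theta(|x|+|d|)$. For $\varepsilon>0$, $x\in Q$, $z>0$ and $\nu\in\mathbb R^p$, let $Y_\varepsilon(x,z,\nu)$ be the set of $y\in Q$ for which $d=y-x$ satisfies
$$
\begin{gathered}
|d|<\varepsilon,\qquad\sigma_i(d)+\rho(x,d)<-z,\qquad\sigma_k(d)+\rho(x,d)<(\kappa+\varepsilon)z\quad(k\ne i),\\
\sum_r\sigma_{D_r}(-\nu_rd)+|\nu|_1\rho(x,d)<(\kappa+\varepsilon)z|\nu|_1+\varepsilon^2z^2.
\end{gathered}\tag{9}
$$
This set is convex and increases with $\varepsilon$.

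*Step 1: the sets $Y_\varepsilon$ are nonempty.* Fix $\varepsilon$ and put $c=\kappa+\varepsilon/2$. For $|\nu|_1=1$, consider Lemma 2 for the sets $A_i$, $A_k$ $(k\ne i)$ and $-\sum_r\nu_rD_r$. The last set is omitted if $p=0$. The conclusion of the lemma would give a multiplier satisfying (7). Hence some $u\in\operatorname{cone}Q$ has
$$\sigma_i(u)<-1,\qquad\sigma_k(u)<c\ \ (k\ne i),\qquad\sum_r\sigma_{D_r}(-\nu_ru)<c.$$
By compactness, finitely many such $u$ serve all $\nu$ with $|\nu|_1=1$. Choose $R>0$ such that they all lie in $RQ$.

For $z\le1/R$, the point $y=(1-Rz)x+zu$ lies in $Q$. As $|x|+z\to0$, we have $d=zu+o(z)$ and $\rho(x,d)=o(z)$. So there is $\delta(\varepsilon)>0$ such that $Y_\varepsilon(x,z,\nu)\ne\emptyset$ for all $\nu\in\mathbb R^p$ whenever $|x|+z\le\delta(\varepsilon)$.

Choose $\delta_s\le\delta(1/s)$ decreasing strictly to $0$, and a modulus $\varepsilon(\cdot)$ with $\varepsilon(\delta_{s+1})=1/s$. From now on $\varepsilon$ stands for $\varepsilon(|x|+z)$. Then $Y_\varepsilon(x,z,\nu)\ne\emptyset$ for all $\nu$ and all $(x,z)\in Z_\delta$, provided $\delta$ is small.

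*Step 2: a continuous selection.* Put $e_0=(\kappa+\varepsilon)z$. Let $\nu=\nu(x,z)$ be the point nearest to $0$ in the box
$$\prod_r\,[a_r(x)-e_0,\ b_r(x)+e_0].$$
It depends continuously on $(x,z)$. For each fixed $y\in Q$, the set of $(x,z)\in Z_\delta$ with $y\in Y_\varepsilon(x,z,\nu(x,z))$ is relatively open, and these sets cover $Z_\delta$. A locally finite partition of unity and convexity give a continuous selection
$$y=y(x,z)\in Y_\varepsilon(x,z,\nu(x,z)).$$
Since $|y-x|<\varepsilon$, all these points lie in any prescribed neighborhood of $0$ once $\delta$ is small. By (1) and (9),
$$\varphi_i(y)<\psi_i(x)-z,\qquad\varphi_k(y)<\psi_k(x)+e_0\quad(k\ne i).\tag{10}$$

If $\nu_r>0$, then $a_r(x)=\nu_r+e_0$ and $h_r(y)\ge a_r(x)-\sigma_{D_r}(-d)-\rho(x,d)$. If $\nu_r<0$, then $b_r(x)=\nu_r-e_0$ and $h_r(y)\le b_r(x)+\sigma_{D_r}(d)+\rho(x,d)$. In all cases
$$\nu_rh_r(y)\ge\nu_r^2+e_0|\nu_r|-\sigma_{D_r}(-\nu_rd)-|\nu_r|\rho(x,d).$$
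Summing over $r$ and using (9), we obtain
$$\langle\nu,h(y)\rangle>|\nu|^2-\varepsilon^2z^2.\tag{11}$$

*Step 3: the perturbation.* Define
$$H(x,z)=(|\nu|-\varepsilon z)^+\frac{\nu}{|\nu|}+\varepsilon z\,\frac{h(y)}{1+|h(y)|},$$
where the first term is $0$ if $\nu=0$. This map is continuous and $|H-\nu|\le2\varepsilon z$. Hence (5) holds with $\omega=3\varepsilon(\cdot)$.

Let $(x,z)$ solve (6). If $|\nu|>\varepsilon z$, then (11) gives $\langle\nu,H\rangle>0$, which is impossible. So the first term of $H$ vanishes, and therefore $h(y)=0$. By (6) and (10), $\varphi_k(y)<0$ for all $k\in K$. For small $\delta$ this contradicts weak efficiency. □

We next show that Theorem 2 is exact for Clarke subdifferentials. An *extension* of $(\mathrm P_h)$ is a problem in the variables $(x,z)\in Q\times\mathbb R$ whose data are Lipschitz near the origin and reduce to $f,g,h$ at $z=0$. It is *admissible* if $(0,0)$ is locally weakly efficient for it.

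**Theorem 3.** *Let $0$ be locally weakly efficient for $(\mathrm P_h)$, and use Clarke subdifferentials throughout. For $i\in I$ and $\kappa\ge0$, the following are equivalent:*

(a) *$\mathrm{SQ}(i,\kappa)$ holds;*

(b) *every admissible extension has a multiplier at $(0,0)$ satisfying (7).*

*Moreover, (8) is solvable for every admissible extension if and only if $\mathrm{SQ}(i,0)$ holds for all $i\in I$.*

**Proof.** Condition (a) passes to every extension, because any perturbation can be restricted to the original variables. Hence (a) implies (b) by Theorem 2.

Suppose that (a) fails, with witnesses $\omega$, $\delta$ and $H$. Enlarging $\omega$ or decreasing $\delta$ preserves the failure, so we may assume that $\omega$ is concave. Then
$$|\omega(t')-\omega(t)|\le(t'-t)\,\omega(t)/t\qquad(0<t\le t').$$
It follows that $|z|\,\omega(|x|+|z|)$ has Lipschitz constant $O(\omega(t))$ on $\{|x|+|z|\le t\}$.

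The map $H$ has no zero on
$$W=\{(x,z)\in Z_\delta:\ \varphi_i(x)\le z,\ \ \varphi_k(x)\le-e(x,z)\ \text{for all }k\ne i\}.$$
When $p=0$, this means $W=\emptyset$. Cover $W$ by countably many open balls $U_s$ with closures in $\{z>0\}$, chosen so that $\langle c_s,H\rangle>0$ on $U_s\cap W$ for some unit vector $c_s$. Let $\chi_s\ge0$ be smooth and positive exactly on $U_s$, and put
$$G=\sum_s2^{-s}\|\chi_s\|_{C^1}^{-1}\,\chi_s\,c_s.$$
Then $G$ is of class $C^1$, it vanishes with its derivative on $\{z=0\}$, and $\langle G,H\rangle>0$ on $W$.

Define an extension by leaving the inactive constraints unchanged and setting
$$\tilde\varphi_i(x,z)=\varphi_i(x)-z,\qquad\tilde\varphi_k(x,z)=\varphi_k(x)+e(x,|z|)\quad(k\ne i),$$
$$\tilde h_r(x,z)=\operatorname{sign}(h_r(x))\,\big(|h_r(x)|-e(x,|z|)\big)^++G_r(x,|z|).$$
These functions are Lipschitz near the origin and reduce to the original data at $z=0$.

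Suppose that a feasible point $(x,z)$ near the origin strictly decreases all objectives. Weak efficiency for $(\mathrm P_h)$ gives $z\ne0$, and then $(x,|z|)\in W$. By (5), whenever the first term of $\tilde h_r(x,z)$ is nonzero, it has the sign of $H_r(x,|z|)$. Hence
$$\langle\tilde h(x,z),H(x,|z|)\rangle\ge\langle G(x,|z|),H(x,|z|)\rangle>0,$$
contrary to feasibility. So the extension is admissible.

Now consider the last coordinate of the Clarke subgradients at the origin. For $\tilde\varphi_i$ it equals $-1$. For $\tilde\varphi_k$ $(k\ne i)$ and $\tilde h_r$ it lies in $[-\kappa,\kappa]$, because their Lipschitz constants in $z$ are at most $\kappa+o(1)$ on shrinking neighborhoods. Normals to $Q\times\mathbb R$ have last coordinate $0$. Thus every multiplier satisfies $\lambda_i\le\kappa(\sum_{k\ne i}\lambda_k+|\nu|_1)$, and (b) fails.

For $\kappa=0$, the same computation excludes (8). Together with Theorem 2, this proves the last assertion. □

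Consequently, any qualification that guarantees (8) for Clarke subdifferentials and is inherited by admissible extensions implies $\mathrm{SQ}(i,0)$ for all $i$. It remains to relate the qualifications to one another and to give practical tests for stable solvability.

**Proposition 1.** *Let $i\in I$.*

(1) *(CQ1) implies (TQ) at $i$ with $E=\emptyset$, for any choice of models.*

(2) *If $K\setminus\{i\}$ has an error bound, then (TQ) holds at $i$.*

(3) *For $p=0$, $K\ne\{i\}$ and Clarke subdifferentials, $\mathrm{SQ}(i,\kappa)$ holds if and only if $M_i<1/\kappa$, where $1/0=\infty$.*

(4) *If no nonzero multiplier of $(\mathrm P_h)$ has $\lambda_i=0$, then $\mathrm{SQ}(i,0)$ holds for any choice of models.*

(5) *Use Clarke subdifferentials, and let $\mathbb B$ be the closed unit ball of $\mathbb R^p$, $p\ge1$. Let $c>0$ and $0<z_s\to0$, and let $\gamma_s:\mathbb B\to Q$ be continuous maps tending uniformly to $0$. Suppose that*
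$$\varphi_i\circ\gamma_s\le z_s\ \text{ and }\ \varphi_k\circ\gamma_s\le-cz_s\ (k\ne i)\ \text{ on }\mathbb B,\qquad|h\circ\gamma_s|\ge cz_s\ \text{ on }\partial\mathbb B,$$
*and that $h\circ\gamma_s$ has nonzero Brouwer degree at $0$. Then $\mathrm{SQ}(i,0)$ holds.*

**Proof.** (1) Models exist by Lemma 1(i). By density and scaling, the vector $v$ in (CQ1) may be taken in $Q$ with $\sigma_i(v)<1$. Estimate (1) gives $\psi_k(zv)\le z\sigma_k(v)+o(z)$, so we may take $x_s=z_sv$.

(2) Take $E=K\setminus\{i\}$ and $x_s=0$.

(3) Let $M_i<M<1/\kappa$. Along a sequence realizing $M_i$, the pairs $(x_s,M|\Psi_i(x_s)|)$ eventually solve (6), whatever $\omega$ and $\delta$ are.

Conversely, let $M_i\ge1/\kappa$. For $x\in Q$ and $z>0$ with $\Psi_i(x)<0$ and $\varphi_i(x)\le z$, we have $|\Psi_i(x)|/z\le\kappa+o(1)$ as $|x|+z\to0$. For a suitable modulus, all such pairs near the origin satisfy $|\Psi_i(x)|<e(x,z)$. So (6) has no solution.

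(4) Let $\Pi$ be the set of $w=(\lambda,\nu)\in\mathbb R_+^{K\setminus\{i\}}\times\mathbb R^p$ with $|w|\le1$, and put
$$\pi(w,v)=\sum_{k\ne i}\lambda_k\sigma_k(v)+\sum_r\sigma_{D_r}(\nu_rv).$$
For each $w\in\Pi$ with $|w|=1$, separation and scaling give $v\in Q$ with $\pi(w,v)<0$ and $\sigma_i(v)\le1/2$. A partition of unity gives a continuous choice $v(w)$. By compactness, $\pi(w,v(w))\le-c$ for some $c>0$. Extend $v$ to $\Pi$ by positive homogeneity; its values remain in $Q$.

Given $\omega$, $\delta$ and $H$, take $z>0$ small and put $x=zv(w)$ and
$$\Phi(w)=\Big(\big(\psi_k(x)+e(x,z)\big)_{k\ne i},\ H(x,z)\Big).$$
By (1) and (5), we have $\psi_i(x)\le z$ on $\Pi$, and $\langle w,\Phi(w)\rangle\le-cz+o(z)<0$ uniformly for $|w|=1$.

Brouwer's theorem, applied to $w\mapsto\operatorname{proj}_\Pi(w+\Phi(w))$, gives $w\in\Pi$ with $\langle\Phi(w),w'-w\rangle\le0$ for all $w'\in\Pi$. Taking $w'=0$ shows that $|w|<1$. Increasing each $\lambda_k$ and varying each $\nu_r$ in both directions now gives (6).

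(5) For large $s$, the map $H(\gamma_s(\cdot),z_s)$ is defined on $\mathbb B$ and differs from $h\circ\gamma_s$ by $o(z_s)$ uniformly. It therefore has the same degree, and hence a zero. Since $e(\gamma_s(\cdot),z_s)=o(z_s)$, this zero gives a solution of (6). □

By part (1) and Example 1, Theorem 1 strictly improves [8, Theorem 1]. By part (3) and Theorem 3, finiteness of all $M_i$ is necessary and sufficient for the Clarke form of (2) to hold in every admissible extension. Likewise, $M_i$ is the smallest bound in Corollary 1(a) that is valid for all admissible extensions.

If the hypothesis of part (4) holds for every $i$, the multiplier given by (7) already has all objective weights positive. One multiplier per equation then suffices in (8), as it does when the $D_r$ are singletons. In general two are needed.

**Example 2.** On $Q=\mathbb R^3$, take Clarke subdifferentials and
$$f(x)=(x_1,x_2),\qquad g(x)=x_1^2+x_2^2-x_3^2,\qquad h(x)=\operatorname{median}\{x_1,-x_2,-2x_3\}.$$
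If $x_1,x_2<0$ and $g(x)\le0$, then $h(x)\in\{x_1,-x_2\}$, so $h(x)\ne0$. Hence $0$ is weakly efficient. For small $z>0$, the paths
$$t\mapsto(tz,-2z,2\sqrt z),\qquad t\mapsto(-2z,tz,-2\sqrt z),\qquad|t|\le1,$$
satisfy Proposition 1(5) for $i=1$ and $i=2$, respectively. So (8) holds.

However, $\nabla g(0)=0$ and $\partial_Ch(0)=\operatorname{co}\{(1,0,0),(0,-1,0),(0,0,-2)\}$. Therefore $0\in(\lambda_1,\lambda_2,0)+\nu\,\partial_Ch(0)$ forces $\lambda_1\lambda_2\le0$.

The last example shows that Definition 3 cannot be restricted to perturbations of the right-hand side.

**Example 3.** On $Q=\mathbb R^3$, let $f(x)=x_3$, $q=|(x_1,x_2)|+x_3^2$ and
$$h(x)=q\,\big(\cos(\pi x_1/q),\ \sin(\pi x_1/q)\big),\qquad h(0)=0.$$
The map $h$ is locally Lipschitz and vanishes only at $0$, so $0$ is optimal. Every equation $h(x)=c$ has a solution with $x_3=0$ and $|x|=|c|$. Yet all Clarke subgradients of $h_1$ and $h_2$ at $0$ have third coordinate $0$. So no multiplier gives $f$ a positive weight.

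The relations for problem (P) at a locally weakly efficient point are collected in Fig. 1.

$$
\begin{array}{ccccc}
\text{(CQ1)}&\Longrightarrow&\text{(TQ) with }E=\emptyset&\overset{*}{\Longleftrightarrow}&M_i<\infty\\
&&\Downarrow&&\Updownarrow{\scriptstyle *}\\
\text{error bound for }K\setminus\{i\}&\Longrightarrow&\text{(TQ)}&&\mathrm{SQ}(i,0)\\
&&\Downarrow{\scriptstyle\dagger}&&\Updownarrow{\scriptstyle *}\\
&&\text{strong K–T}&&\text{strong K–T in all admissible extensions}
\end{array}
$$

**Fig. 1.** Each condition is required for all $i\in I$. ($*$) For Clarke subdifferentials. ($\dagger$) Local efficiency is required if some set $E$ meets $I$.
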